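\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\Rev}{\mathrm{Rev}}

\title{A Short Proof of the No-Underbidding Bounds\\ for Simultaneous 2nd Price Item Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feldman and Shabtai showed that equilibria of simultaneous 2nd price auctions with submodular bidders obtain $1/2$ of the optimal welfare if no bidder underbids. If no bidder overbids either, the guarantee is $2/3$ for coarse correlated equilibria and for Bayes Nash equilibria under a product prior. They gave variants for larger valuation classes under a condition called set no underbidding. Their proofs combine a separate analysis of each class with several extension theorems.

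We derive these bounds from one short argument, which uses no smoothness, no resampling of valuations and no additive representation of a valuation. As in their definitions, the bidding conditions apply to the equilibrium, and deviations are unrestricted. In this model, and for the same equilibria, the $2/3$ bound extends to all monotone valuations under no overbidding and set no underbidding. For $\alpha$-submodular valuations under no overbidding and item no underbidding, their bound of $\frac{2\alpha}{2+\alpha}$ improves to $\frac{1+\alpha}{2+\alpha}$, which is tight.
\end{abstract}

\section{Introduction}

A seller with many items can avoid the complexity of a combinatorial auction by selling each item on its own. In a \emph{simultaneous 2nd price auction} (S2PA), each of $n$ bidders names a bid for each of $m$ items, and every item goes to its highest bidder at the second highest bid. Since bidders have values for bundles, the outcome can be inefficient. The \emph{price of anarchy} (PoA) is the fraction of the optimal welfare that is guaranteed in equilibrium.

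\paragraph{Background.}
Positive results for S2PA usually assume \emph{no overbidding} (NOB): a bidder's winning bids add up to at most her value for what she wins. Christodoulou, Kov\'acs and Schapira~\cite{CKS} proved a guarantee of $1/2$ for Bayes Nash equilibria (BNE) with independent XOS valuations. Subadditive valuations were studied in~\cite{BR,FFGL}. For arbitrary monotone valuations, the guarantee of $1/2$ is due to Fu, Kleinberg and Lavi~\cite{FKL} for pure Nash equilibria (PNE), and to Kroll, Sch\"afer and Tsikiridis~\cite{KST} for coarse correlated equilibria (CCE).

\subsection{No Underbidding}

Feldman and Shabtai~\cite{FS} also bound the bids from below.\footnote{All numbered references to~\cite{FS}, and all comparisons with it, concern the arXiv version of March 15, 2021.} Consider the items that a bidder receives in an optimal allocation but loses in the auction. \emph{Item no underbidding} (iNUB) asks that her bid on each of them cover its marginal value. \emph{Set no underbidding} (sNUB) asks that her total bid on them cover their joint marginal value. Their main result is that these conditions raise the guarantee from $1/2$ to $2/3$ in the cases shown in Table~\ref{tbl}. The following instance of theirs is extremal.

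\begin{example}[{\cite[Example 1.2]{FS}}]\label{ex:basic}
There are two items and two unit-demand bidders with different favorite items. Each bidder values her favorite at $3$ and the other item at $2$. She bids $1$ on her favorite and $2$ on the other item. This is a PNE with NOB and iNUB. Its welfare is $4$, and the optimum is $6$.
\end{example}

Here the lost welfare, the seller's revenue and the bidders' total utility all equal $2$. The general proof in~\cite{FS} follows this pattern: revenue and utility are each at least the loss, so welfare is at least twice the loss. The revenue bound is elementary. The utility bound is obtained class by class, partly from earlier papers, and is then transferred to each equilibrium notion.

\medskip
\noindent\textbf{Main Question.} \emph{Is there one direct argument that covers all of these valuation classes and equilibrium notions?}

\subsection{Our Contribution}

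We give such an argument in Section~\ref{sec:main}. It takes about a page and relies on no outside result. We work in the model of~\cite{FS}, where an equilibrium must be stable against every bid vector. Throughout, BNE may be mixed.

\medskip
\noindent\textbf{Theorem [monotone valuations, sNUB]} (Corollary~\ref{cor:mon}).
Under sNUB, the PoA is at least $1/2$ for CCE and for BNE with any prior. Under sNUB and NOB, it is at least $2/3$ for CCE and for BNE with a product prior.

\medskip
\noindent\textbf{Theorem [$\alpha$-submodular valuations, iNUB]} (Corollary~\ref{cor:sm}).
Under iNUB, the PoA is at least $\frac{\alpha}{1+\alpha}$ for CCE and for BNE with any prior. Under iNUB and NOB, it is at least $\frac{1+\alpha}{2+\alpha}$ for CCE and for BNE with a product prior. For submodular valuations ($\alpha=1$) these bounds are $1/2$ and $2/3$.

\medskip
All four bounds are tight, already for PNE (Proposition~\ref{prop:tight}). Together they contain the three theorems stated in the introduction of~\cite{FS}, along with the $\alpha$-submodular extension. Two rows of Table~\ref{tbl} are improvements.\footnote{Table~2 of~\cite{FS} describes the bound of $1/2$ in our last row as tight. Corollary~\ref{cor:mon} shows that it is not, under the definitions of that paper. The equilibrium of ratio $1/2$ in~\cite[Proposition 5.1]{FS} violates NOB.} We do not revisit the results of~\cite{FS} on equilibrium existence, or on iNUB beyond $\alpha$-submodular valuations.

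\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|c|c|}
\hline
\textbf{Valuations} & \textbf{Conditions} & \textbf{Equilibria} & \cite{FS} & \textbf{Here}\\
\hline
$\alpha$-submodular & iNUB & CCE; BNE, any prior & $\frac{\alpha}{1+\alpha}$ & $\frac{\alpha}{1+\alpha}$\\
monotone & sNUB & CCE; BNE, any prior & $\frac12$ & $\frac12$\\
\hline
$\alpha$-submodular & iNUB, NOB & CCE; BNE, product prior & $\frac{2\alpha}{2+\alpha}$ & $\frac{1+\alpha}{2+\alpha}$\\
XOS & sNUB, NOB & CCE; BNE, product prior & $\frac23$ & $\frac23$\\
subadditive & sNUB, strong NOB & CCE & $\frac23$ & $\frac23$\\
monotone & sNUB, NOB & CCE; BNE, product prior & $\frac12$ & $\frac23$\\
\hline
\end{tabular}
\caption{Welfare guarantees for S2PA with unrestricted deviations. Every entry in the last column follows from Theorem~\ref{thm:main}.}
\label{tbl}
\end{table}

\paragraph{Restricted deviations.}
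Some papers, such as~\cite{FFGL}, remove overbidding from the strategy space, so that deviations may not overbid either. Our improvements are not claimed for that game. Appendix~\ref{app} shows that for XOS bidders, and hence for submodular ones, our proof carries over with a change of one step. It also shows that the subadditive $2/3$ bound fails in that game. Thus every proof of the subadditive row of Table~\ref{tbl} has to use deviations that violate strong NOB, as ours does.

\subsection{Our Techniques}

Set the price of each item to its expected highest bid. A bidder can secure any bundle by bidding very high on it. If her valuation tells her nothing about the other bids, this costs her at most the price of the bundle, in expectation. Her equilibrium utility is therefore at least her value minus the price, for \emph{every} bundle. We apply this to the optimal bundles, and bound the sum of the prices by NOB.

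This replaces two parts of the proof in~\cite{FS}. The first is the design of a deviation for each valuation class. There, the XOS case uses the smoothness bound of~\cite{CKS}, the $\alpha$-submodular case uses an approximation by $m!$ additive functions, and the subadditive case is taken from~\cite{BR}. Our deviation does not look at the valuations. The second is the passage to each equilibrium notion. For BNE, a bidder does not know her optimal bundle, so~\cite{FS}, following~\cite{R,ST}, lets her sample a fictitious valuation profile and then exchanges real and sampled valuations. We choose the bundle only after the equilibrium condition has been applied, so no bidder needs to know it. The same lines then handle CCE and BNE.

\paragraph{Relation to earlier arguments.}
The revenue bound (Lemma~\ref{lem:rev}), the telescoping step in Corollary~\ref{cor:sm}, and the idea of adding a revenue bound to a utility bound all come from~\cite{FS}. The deviation is also known. Outbidding the others on a target bundle underlies the price interpretations of PNE in~\cite{FKL,FSW}. Closest to Lemma~\ref{lem:util} is~\cite[Lemma 5.2 and Theorem 5.3]{KST}, where a bid that wins the target bundle with high probability gives a semi-smoothness inequality for monotone valuations, and hence the guarantee of $1/2$ for CCE. Inserting that deviation into the framework of~\cite{FS} would remove the first part above but leave the second. To remove the second, we treat utilities and prices as a feasible dual solution of the configuration linear program. This is the usual proof of the first welfare theorem~\cite{BM}. Duality has been applied to the PoA in~\cite{KM}, and to Bayesian item auctions in~\cite{T}. Our contribution is the combination of these ideas into a direct proof, together with the sharper bounds and the matching examples for $\alpha<1$.

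\section{Preliminaries}

\subsection{Auctions}

Bidder $i\in[n]$ has a valuation $v_i:2^{[m]}\to\mathbb{R}_{\ge0}$, which is monotone and has $v_i(\emptyset)=0$. She may submit any bid vector $b_i\in\mathbb{R}_{\ge0}^m$. Each item $j$ goes to a highest bidder $i$, chosen by a fixed tie-breaking rule, who pays $\max_{k\ne i}b_{kj}$ (zero if $n=1$). In particular, an item won with a zero bid is free.

Given profiles $\vv$ and $\bb$, let $S_i$ be the set won by bidder $i$, and let $u_i=u_i(\bb,v_i)$ be $v_i(S_i)$ minus her payment. Let $\Rev$ be the sum of the payments. The social welfare is
\begin{equation}\label{eq:split}
\SW=\sum_i v_i(S_i)=\Rev+\sum_i u_i .
\end{equation}
An allocation $(S_1^*,\dots,S_n^*)$ of disjoint sets is \emph{optimal} if it maximizes $\sum_i v_i(S_i^*)$, and $\OPT$ denotes this maximum.

We treat $(\vv,\bb)$ as a random pair with $\E[\OPT]<\infty$, and ignore events of probability zero. The PoA of a family of equilibria is the infimum of $\E[\SW]/\E[\OPT]$ over the family.

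\begin{definition}[\textbf{Equilibrium}]\label{def:eq}
The pair $(\vv,\bb)$ is an \emph{equilibrium} if for every bidder $i$, every realization of $v_i$ and every $b_i'\in\mathbb{R}_{\ge0}^m$,
\begin{equation}\label{eq:eq}
U_i(v_i):=\E[u_i(\bb,v_i)\mid v_i]\ \ge\ \E[u_i(b_i',\bb_{-i},v_i)\mid v_i].
\end{equation}
It is \emph{type-independent} if, for every $i$, the bids $\bb_{-i}$ of the others are independent of $v_i$.
\end{definition}

A CCE is an equilibrium in which $\vv$ is constant, so it is type-independent. A PNE is one in which $\bb$ is constant too. A BNE is an equilibrium in which $\vv$ is drawn from a prior and each $b_i$ depends only on $v_i$ and on private randomness. It is type-independent when the prior is a product distribution. In every equilibrium $U_i(v_i)\ge0$, by taking $b_i'=0$.

\subsection{Valuation Classes}

Write $v(T\mid S)=v(S\cup T)-v(S)$. For $0<\alpha\le1$, a valuation is \emph{$\alpha$-submodular} if $v(j\mid S)\ge\alpha\, v(j\mid T)$ whenever $S\subseteq T$ and $j\notin T$. It is \emph{submodular} if this holds with $\alpha=1$. It is \emph{unit-demand} if a set is worth as much as its best item, \emph{XOS} if it is a maximum of nonnegative additive functions, and \emph{subadditive} if $v(S\cup T)\le v(S)+v(T)$ for all $S,T$. Unit-demand valuations are submodular, submodular ones are XOS, and XOS ones are subadditive. None of these classes is used in Section~\ref{sec:main}.

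\subsection{No Overbidding and No Underbidding}

\begin{definition}[\textbf{NOB}]
A pair $(\vv,\bb)$ satisfies \emph{NOB} if $\sum_{j\in S_i}b_{ij}\le v_i(S_i)$ for all $i$. It satisfies \emph{strong NOB} if the same holds with every set $S\subseteq[m]$ in place of $S_i$.
\end{definition}

\begin{definition}[\textbf{NUB}]
A pair $(\vv,\bb)$ satisfies \emph{iNUB} if, for some optimal allocation, $b_{ij}\ge v_i(j\mid S_i)$ for all $i$ and all $j\in S_i^*\setminus S_i$. For $0<\alpha\le1$, it satisfies \emph{$\alpha$-NUB} if, for some optimal allocation,
\[
\sum_{j\in S_i^*\setminus S_i}b_{ij}\ \ge\ \alpha\, v_i(S_i^*\mid S_i)\qquad\text{for all } i.
\]
The case $\alpha=1$ is called \emph{sNUB}.
\end{definition}

Apart from the parameter in $\alpha$-NUB, these are the conditions of~\cite{FS}. A random pair satisfies a condition if it does so with probability one.

\section{S2PA with Monotone Valuations}\label{sec:main}

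We compare each of the two terms on the right of~\eqref{eq:split} with the loss $\OPT-\SW$.

\begin{lemma}[Revenue]\label{lem:rev}
Under $\alpha$-NUB, $\Rev\ge\alpha\,(\OPT-\SW)$.
\end{lemma}

\begin{proof}
An item $j\in S_i^*\setminus S_i$ is won by a bidder other than $i$, who pays at least $b_{ij}$. The sets $S_i^*$ are disjoint, so $\alpha$-NUB and monotonicity give
\[
\Rev\ \ge\ \sum_i\sum_{j\in S_i^*\setminus S_i}b_{ij}\ \ge\ \alpha\sum_i v_i(S_i^*\mid S_i)\ \ge\ \alpha\,(\OPT-\SW).\qedhere
\]
\end{proof}

\begin{lemma}[Utility]\label{lem:util}
In a type-independent equilibrium that satisfies NOB, $\E[\sum_i u_i]\ge\E[\OPT-\SW]$.
\end{lemma}

\begin{proof}
Let $p_j=\E[\max_k b_{kj}]$ be the expected winning bid on item $j$. By NOB, $\sum_j p_j\le\E[\SW]$.

Fix a bidder $i$ and a set $T$. Let her deviate to bidding $H>0$ on each item of $T$ and zero elsewhere. She pays at most $\sum_{j\in T}\max_{k\ne i}b_{kj}$, and she wins all of $T$ whenever all other bids are below $H$. Since $\bb_{-i}$ is independent of $v_i$, condition~\eqref{eq:eq} gives
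\[
U_i(v_i)\ \ge\ v_i(T)\cdot\Pr[\text{all bids in $\bb_{-i}$ are below $H$}]-\sum_{j\in T}p_j .
\]
Letting $H\to\infty$, we obtain
\begin{equation}\label{eq:dual}
v_i(T)\ \le\ U_i(v_i)+\sum_{j\in T}p_j\qquad\text{for all $i$, $v_i$ and $T$.}
\end{equation}
Now take any realization of $\vv$, and sum~\eqref{eq:dual} over the disjoint sets $T=S_i^*$ of an optimal allocation:
\[
\OPT\ \le\ \sum_i U_i(v_i)+\sum_j p_j\ \le\ \sum_i U_i(v_i)+\E[\SW].
\]
Taking expectations proves the lemma.
\end{proof}

\begin{theorem}\label{thm:main}
Consider an S2PA with monotone valuations, and let $(\vv,\bb)$ satisfy $\alpha$-NUB.
\begin{enumerate}
\item[(a)] If $\E[\sum_i u_i]\ge0$, as in every equilibrium, then $\E[\SW]\ge\frac{\alpha}{1+\alpha}\,\E[\OPT]$.
\item[(b)] If $(\vv,\bb)$ is a type-independent equilibrium satisfying NOB, then $\E[\SW]\ge\frac{1+\alpha}{2+\alpha}\,\E[\OPT]$.
\end{enumerate}
\end{theorem}

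\begin{proof}
In case (a), equation~\eqref{eq:split} and Lemma~\ref{lem:rev} give $\E[\SW]\ge\alpha\,\E[\OPT-\SW]$. In case (b), adding Lemma~\ref{lem:util} gives $\E[\SW]\ge(1+\alpha)\,\E[\OPT-\SW]$. Both claims follow by rearranging.
\end{proof}

Taking $\alpha=1$ gives the first theorem of the introduction.

\begin{corollary}\label{cor:mon}
In an S2PA with monotone valuations, every CCE or BNE that satisfies sNUB has $\E[\SW]\ge\frac12\E[\OPT]$. If it also satisfies NOB, and is a CCE or a BNE for a product prior, then $\E[\SW]\ge\frac23\E[\OPT]$.
\end{corollary}

This includes the XOS and subadditive rows of Table~\ref{tbl}, since strong NOB implies NOB.

\paragraph{Remark.}
The proof of Theorem~\ref{thm:main} needs the NOB and $\alpha$-NUB inequalities only after summing over the bidders and taking expectations. It therefore also covers sNUB in expectation, the variant treated in the last appendix of~\cite{FS}.

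\section{S2PA with Submodular Valuations}\label{sec:sm}

For $\alpha$-submodular valuations, the condition on single items suffices.

\begin{corollary}\label{cor:sm}
In an S2PA with $\alpha$-submodular valuations, iNUB implies $\alpha$-NUB. Hence every CCE or BNE that satisfies iNUB has $\E[\SW]\ge\frac{\alpha}{1+\alpha}\E[\OPT]$. If it also satisfies NOB, and is a CCE or a BNE for a product prior, then $\E[\SW]\ge\frac{1+\alpha}{2+\alpha}\E[\OPT]$.
\end{corollary}

\begin{proof}
List $S_i^*\setminus S_i$ as $j_1,\dots,j_r$. By iNUB and $\alpha$-submodularity,
\[
\sum_{t=1}^r b_{ij_t}\ \ge\ \sum_{t=1}^r v_i(j_t\mid S_i)\ \ge\ \alpha\sum_{t=1}^r v_i(j_t\mid S_i\cup\{j_1,\dots,j_{t-1}\})\ =\ \alpha\, v_i(S_i^*\mid S_i).
\]
Now apply Theorem~\ref{thm:main}.
\end{proof}

This completes the proof of all the guarantees. One family of instances, which generalizes Example~\ref{ex:basic}, shows that none of them can be improved.

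\begin{proposition}\label{prop:tight}
For every $0<\alpha\le1$, both bounds of Corollary~\ref{cor:sm} are tight, even for PNE with two bidders. For $\alpha=1$ they are attained by unit-demand bidders whose bids satisfy sNUB and, in the case of $2/3$, strong NOB.
\end{proposition}

\begin{proof}
Let $c\in\{0,1\}$, and split $2k$ items into sets $A_1,A_2$ of size $k$. Put $g(0)=0$ and $g(t)=t-1+\alpha$ for $t\ge1$, and define
\[
v_i(S)=ck\cdot\one[S\ne\emptyset]+\alpha\min\{k,|S|\}+g(|S\cap A_i|).
\]
The first two terms are monotone and submodular. In the third, the marginal value of an item of $A_i$ is always $\alpha$ or $1$, and that of any other item is $0$. So each term is $\alpha$-submodular, and so is the sum. Since $v_i(A_i)=v_i([m])=(1+c+\alpha)k-1+\alpha$, the allocation $(A_1,A_2)$ is optimal.

Let bidder $i$ bid $\alpha$ on each item of $A_i$ and $1+\alpha$ on each item of $A_{3-i}$. She wins $A_{3-i}$, with value $(c+\alpha)k$ and utility $ck$. Winning a set $S$ would cost her $\alpha|S|+|S\cap A_i|\ge v_i(S)-ck$, so this is a PNE. It satisfies iNUB, because $v_i(j\mid A_{3-i})=\alpha$ for $j\in A_i$. When $c=1$ it satisfies NOB with equality. As $k\to\infty$,
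\[
\frac{\SW}{\OPT}=\frac{(c+\alpha)k}{(1+c+\alpha)k-1+\alpha}\ \longrightarrow\ \frac{c+\alpha}{1+c+\alpha}.
\]
For $\alpha=k=1$ the valuations are unit-demand, sNUB holds, and the ratio equals $1/2$ for $c=0$ and $2/3$ for $c=1$. The latter instance is Example~\ref{ex:basic}, whose bids satisfy strong NOB.
\end{proof}

\appendix

\section{S2PA with Restricted Deviations}\label{app}

Nothing above depends on this appendix. Call $(\vv,\bb)$ a \emph{restricted equilibrium} if~\eqref{eq:eq} is required only for deviations that satisfy strong NOB, that is, $\sum_{j\in S}b'_{ij}\le v_i(S)$ for all $S$. Theorem~\ref{thm:main}(a) still applies, since the zero bid is allowed.

\begin{proposition}
For XOS valuations, Theorem~\ref{thm:main}(b) also holds for restricted equilibria.
\end{proposition}

\begin{proof}
Only the derivation of~\eqref{eq:dual} changes, and we use the deviation of~\cite{CKS}. Given $v_i$ and $T$, choose a nonnegative additive function $a\le v_i$ with $a(T)=v_i(T)$. Bid $a_j$ on each $j\in T$ and zero elsewhere, which satisfies strong NOB. Let $t_j=\max_{k\ne i}b_{kj}$, and let $W$ be the set won. Items of $T\setminus W$ have $a_j\le t_j$, so the utility is at least
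\[
\sum_{j\in T\cap W}(a_j-t_j)\ \ge\ v_i(T)-\sum_{j\in T}t_j .
\]
Taking the expectation given $v_i$ yields~\eqref{eq:dual}.
\end{proof}

For subadditive valuations no such replacement is possible.

\begin{proposition}
There is an S2PA with subadditive valuations and a restricted CCE that satisfies strong NOB and sNUB, and whose welfare is a $\frac{9}{14}<\frac23$ fraction of the optimum.
\end{proposition}

\begin{proof}
Take two bidders, break ties in favor of bidder $1$, and split $20$ items into sets $A_1,A_2$ of size $10$. Let
\[
v_i(S)=\min\bigl\{84,\ 24\cdot\one[S\ne\emptyset]+24\cdot\one[A_i\subseteq S]+3|S|+|S\cap A_i|\bigr\}.
\]
The two indicator terms sum to $24$ or $48$ on every nonempty set, so their sum is subadditive. Adding an additive function and capping at $84$ preserve subadditivity. The allocation $(A_1,A_2)$ is optimal, with value $84$ for each bidder.

Bidder $i$ bids $3$ on each item of $A_i$. On $A_{3-i}$ she bids $9$ on one uniformly random item and $5$ on the rest. She wins $A_{3-i}$, with value $54$ and utility $24$, so the welfare ratio is $54/84=9/14$. Her bids on a nonempty set $S$ total at most $\min\{84,\,24+3|S|\}$, which gives strong NOB. Her bids on $A_i$ total $30=84-54$, which gives sNUB.

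Now fix a deviation that satisfies strong NOB, and let $W$ be the random set it wins. She pays at least $3|W|+2|W\cap A_i|$, so her utility is at most
\[
24+24\cdot\one[A_i\subseteq W]-|W\cap A_i|.
\]
If she never wins all of $A_i$, this is at most $24$. Otherwise each of her bids on $A_i$ wins against a bid of $5$, so $|W\cap A_i|\ge9$ always. Her nine largest bids on $A_i$ are each at least $5$, and by strong NOB they total at most $60$. Hence at most three of her bids on $A_i$ reach $9$, and $\Pr[A_i\subseteq W]\le3/10$. Her expected utility is then at most $24+7.2-9<24$.
\end{proof}

\end{document}
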